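# On the Convergence of Zoutendijk's Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The software SVM$^{\text{light}}$ computes a steepest feasible direction in each iteration but uses only its support. We ask what happens if the direction itself is followed with an exact line search, as in Zoutendijk's method. The answer depends on the arithmetic of the data. With rational data the method always converges. However, if four or more variables may move together, its worst-case number of iterations is doubly exponential in the input length, and we prove matching bounds. The lower bound holds on one fixed set of five training points, where the method needs $2^{\Omega(C)}$ iterations and the decomposition method needs two. For real data we show that the method can fail, but that it converges for almost every strictly convex quadratic objective.**

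***Index Terms*—Decomposition methods, feasible directions, iteration complexity, support vector machines (SVMs).**

## I. Introduction

Let $K$ be the positive semidefinite kernel matrix of $l$ training points with labels $y_i=\pm1$, and put $Q_{ij}=y_iy_jK_{ij}$. An SVM with parameter $C>0$ is trained by solving

$$\begin{aligned}\min\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\ & 0\le\alpha_i\le C,\quad i=1,\ldots,l,\qquad y^T\alpha=0,\end{aligned}\tag{1}$$

where $e$ is the all-ones vector. Given an even number $q\ge2$ and a feasible $\alpha$, Joachims' SVM$^{\text{light}}$ [7] solves

$$\begin{aligned}\min\quad&\nabla f(\alpha)^Td\\ &y^Td=0,\quad -1\le d_i\le1,\quad |\{i\mid d_i\ne0\}|\le q,\\ &d_i\ge0\ \text{ if }\alpha_i=0,\qquad d_i\le0\ \text{ if }\alpha_i=C.\end{aligned}\tag{2}$$

It then minimizes $f$ over all variables in the support of $d$. We call this the decomposition method.

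Write $g_i=y_i\nabla f(\alpha)_i$. Following Lin [9], call $i$ a *top candidate* if the last line of (2) permits $d_i=-y_i$, and a *bottom candidate* if it permits $d_i=y_i$. The following procedure returns an optimal solution of (2) [9, Theorem II.3].

*Algorithm I.1—Direction Selection:*

1) Sort the indexes by decreasing $g_i$. Among equal values, put the larger index first.
2) Among the indexes not yet chosen, find the first top candidate $i$ and the last bottom candidate $j$. If both exist and $i$ precedes $j$, set $d_i=-y_i$ and $d_j=y_j$. Repeat until there is no such pair or $q/2$ pairs have been chosen.
3) Set the other components of $d$ to zero.

Lin [9] proved that the decomposition method converges if all principal submatrices of $Q$ of order at most $q$ are positive definite. His proof uses the exact solution of the subproblem twice, and he concluded that this is what distinguishes the method from Zoutendijk's method of feasible directions [15]. Here we ask how large the distinction is. That is, we keep $d$ and drop the subproblem.

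*Algorithm I.2—Feasible Direction Method:*

1) Choose a feasible $\alpha^1$ and set $k=1$.
2) Stop if $\alpha^k$ is optimal. Otherwise obtain $d^k$ from Algorithm I.1.
3) Let $\bar t_k$ be the largest feasible step along $d^k$, and let $t_k$ minimize $f(\alpha^k+td^k)$ on $[0,\bar t_k]$.
4) Set $\alpha^{k+1}=\alpha^k+t_kd^k$, increase $k$, and return to Step 2).

For $q\ge l$ this is Zoutendijk's method with no safeguard against zigzagging. For $q=2$ it is sequential minimal optimization with the maximal violating pair. We say that a run *converges* if it stops or if all its limit points are optimal. Arithmetic is exact throughout.

The case $q=2$ is well understood. Keerthi and Gilbert [8] proved termination at any positive tolerance, and Lin [10] proved convergence with no assumption on the submatrices. List and Simon [11] obtained $O(1/\epsilon)$ and, under strict convexity, $O(\log(1/\epsilon))$ iteration bounds covering this case. Methods that move more variables, such as those of [12] and [13], build the distances to the bounds into the direction. Problem (2) ignores these distances, and Wolfe [14] showed that such a method can fail on a nonquadratic function. A related direction with entries $0,\pm1$ was studied by Garber and Meshi [5] with prescribed step sizes. Its exact line search version is listed without a convergence guarantee in [4].

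We know of no earlier convergence theorem or iteration bound for Algorithm I.2 with $q\ge4$. We prove the following.

1) With rational data it always converges, for every $q$ and every positive semidefinite $Q$ (Theorem IV.1).
2) For every even $q\ge4$, its worst-case number of iterations on inputs of binary length $L$ is $2^{2^{\Theta(L)}}$. Five training points and a fixed tolerance suffice, and $Q$ can be positive definite (Theorem IV.4).
3) With irrational data it can fail under the hypothesis of [9] (Theorem V.1). It nevertheless converges for almost every strictly convex quadratic objective (Theorem V.3).

The second statement is the main result. Exponential lower bounds for quadratic programming algorithms, such as the one for Wolfe's nearest point method [2], usually let the dimension grow. Here only $C$ needs to grow.

Section II collects some estimates, and Section III explains the ideas. Section IV proves the main result. Section V treats real data, and Section VI concludes.

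## II. Basic Properties of the Line Search

Let $f^*$ be the optimal value of (1), and let $\Delta=f(\alpha^1)-f^*$. If $\alpha^1=0$, then $\Delta\le lC$. The usual stopping test is $V(\alpha)\le\epsilon$, where

$$V(\alpha)=\max\bigl(\{0\}\cup\{g_i-g_j\mid i\text{ is a top and }j\text{ a bottom candidate}\}\bigr).$$

Put $\gamma_k=-\nabla f(\alpha^k)^Td^k$ and $\Lambda=\max\{1,\max_{d\in\{0,\pm1\}^l}d^TQd\}$. A step is a *boundary step* if $t_k=\bar t_k$. Otherwise it is an *interior step*, and $t_k=\gamma_k/((d^k)^TQd^k)$.

*Lemma II.1:*

a) Every feasible $\alpha$ satisfies $f(\alpha)-f^*\le lC\,V(\alpha)/2$.

b) We have $\gamma_k\ge V(\alpha^k)$ and $f(\alpha^k)-f(\alpha^{k+1})\ge t_k\gamma_k/2$. An interior step decreases $f$ by at least $\gamma_k^2/(2\Lambda)$.

*Proof:* Let $\alpha^*$ be optimal and put $w_i=y_i(\alpha_i-\alpha_i^*)$. The $w_i$ sum to zero. They are positive only at top candidates and negative only at bottom candidates. Convexity gives $f(\alpha)-f^*\le\sum_ig_iw_i\le V(\alpha)\|w\|_1/2$, which proves a).

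The pair attaining $V(\alpha^k)$ gives a feasible point of (2), so $\gamma_k\ge V(\alpha^k)$. The rest of b) follows by expanding $f$ along $d^k$ and using $t_k(d^k)^TQd^k\le\gamma_k$. ■

Since $f(\alpha^k)$ decreases, part a) shows that in a run which does not converge, $V(\alpha^k)$ is bounded away from zero.

## III. Outline of the Proofs

By Lemma II.1, only a limited number of interior steps can occur before the stopping test is met. The difficulty lies in short boundary steps.

All moving variables change by the same amount, so a boundary step only adds and subtracts numbers that are already present. It cannot enlarge their common denominator. An interior step multiplies that denominator by a bounded integer. Thus $O(C)$ interior steps leave all step sizes at least $2^{-O(C)}$, which gives the upper bound.

To attain this bound, the algorithm must produce an exponentially small number by itself. Our example does so in three stages.

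1) Two variables zigzag along a valley. The zigzag approaches a periodic pattern geometrically.
2) In the limiting pattern, a third variable would reach $C$ exactly at the end of a period. The actual run falls short by $\mu=2^{-\Theta(C)}$. The next step therefore has length $\mu$, and it leaves one of two symmetric variables equal to $\mu$.
3) These two variables pass the amount $\mu$ back and forth. The maximal violating pair is selected in every iteration, but it can move only by $\mu$.

For irrational data there is no common denominator, and boundary steps can carry out Euclid's algorithm forever. The Ford–Fulkerson method shows a similar contrast between rational and irrational data [3], and Backman and Huynh [1] used it to simulate Euclid's algorithm. In those examples the augmenting paths are chosen adversarially, whereas here the gradient dictates each direction.

Finally, we show that failure forces several $g_i$ to have the same limit. This imposes a nontrivial algebraic equation on the objective.

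## IV. Convergence and Complexity for Rational Data

*Theorem IV.1:* Let $D$ be a positive integer such that $DQ$, $DC$, and $D\alpha^1$ are integral. If $V(\alpha^k)>\epsilon>0$ for $k=1,\ldots,n$, then

$$n\le\frac{2D\Delta}{\epsilon}\,(D\Lambda)^{2\Lambda\Delta/\epsilon^2}.\tag{3}$$

In particular, Algorithm I.2 converges whenever $Q$, $C$, and $\alpha^1$ are rational.

*Proof:* Define positive integers by $N_1=D$ and

$$N_{k+1}=\begin{cases}N_k&\text{after a boundary step,}\\ N_k\,D\,(d^k)^TQd^k&\text{after an interior step.}\end{cases}$$

We show by induction that $N_k\alpha^k$ and $N_{k+1}t_k$ are integral. Suppose $N_k\alpha^k$ is integral. In a boundary step, $t_k$ equals some $\alpha_i^k$ or $C-\alpha_i^k$, so $N_{k+1}t_k$ is an integer. In an interior step,

$$N_{k+1}t_k=\bigl(DN_ke-(DQ)(N_k\alpha^k)\bigr)^Td^k$$

is again an integer. In both cases $N_{k+1}\alpha^{k+1}$ is integral.

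By Lemma II.1, at most $2\Lambda\Delta/\epsilon^2$ of the first $n$ steps are interior. Hence $N_{n+1}\le D(D\Lambda)^{2\Lambda\Delta/\epsilon^2}$. Each of the $n$ steps has $t_k\ge1/N_{n+1}$ and so decreases $f$ by at least $\epsilon/(2N_{n+1})$. This proves (3). Convergence follows from the last remark of Section II. ■

Our examples all have the following form. Given a $4\times4$ positive semidefinite matrix $G$, let

$$y=(1,1,1,1,-1),\qquad K=ee^T+\begin{bmatrix}G&0\\0&0\end{bmatrix},\qquad\alpha^1=0.\tag{4}$$

The term $ee^T$ changes neither $f$ nor $\nabla f$ on the feasible set. It makes $Q$ positive definite whenever $G$ is.

Write $\tilde\alpha=(\alpha_1,\ldots,\alpha_4)$. At feasible points, $\alpha_5=\alpha_1+\cdots+\alpha_4$ and $f=\frac12\tilde\alpha^TG\tilde\alpha-2\alpha_5$. We may sort

$$h\equiv g+e=(G\tilde\alpha,\ 2)$$

instead of $g$. Along a direction with $y^Td=0$, the slope of $f$ is $\sum_iy_ih_id_i$ and its curvature is $\tilde d^TG\tilde d$. The bounds $\alpha_i\le C$ for $i\le4$ follow from the other constraints and are never active below. With five variables at most two pairs can be chosen, so all even $q\ge4$ give the same run.

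Now fix an integer $m\ge0$ and a number $0\le\delta\le1/(12(m+3))$. Put

$$G=\begin{bmatrix}1+\delta&-1+\delta&0&0\\-1+\delta&1+\delta&0&0\\0&0&4&2\\0&0&2&4\end{bmatrix},\qquad\sigma=\frac2{1+\delta},\qquad C=\frac{15\sigma+2}9+\frac{4m}3.\tag{5}$$

With $\eta=\delta(\alpha_1+\alpha_2)$, we have

$$h=(\eta+\alpha_1-\alpha_2,\ \ \eta-\alpha_1+\alpha_2,\ \ 4\alpha_3+2\alpha_4,\ \ 2\alpha_3+4\alpha_4,\ \ 2).$$

Since $C\le4(m+3)/3$, every feasible point has $0\le\eta\le1/9$. The problem is symmetric in indexes 1 and 2, and also in indexes 3 and 4.

The next lemma describes a pair of iterations, which we call a *round*.

*Lemma IV.2:* Consider (4) and (5) with $q\ge4$. Suppose the current iterate has $\alpha_3=\alpha_4=0$, $\alpha_1\ge1$, $\alpha_5<C$, and $s\equiv\alpha_1-\alpha_2\in[1/4,2]$. Put $\tau=(1+s)/4$.

a) The next direction is $(-1,1,1,0,1)$, with step size $\min\{\tau,C-\alpha_5\}$.

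b) If $\alpha_5+2\tau<C$, the next two iterations together add $2\tau$ to $\alpha_2$ and $\alpha_5$ and leave the other variables unchanged. Thus $|\alpha_1-\alpha_2|$ becomes $|1-s|/2$.

The same holds with indexes 1 and 2 exchanged.

*Proof:* We have $h=(\eta+s,\eta-s,0,0,2)$ and $\eta<s$. Hence 1 and 5 are chosen from the top, and 2 and 3 from the bottom. The slope is $-2s-2$ and the curvature is 8, so the unconstrained step size is $\tau$. Since $\tau\le3/4<\alpha_1$, part a) follows.

In case b), put $s'=(s-1)/2$. After the first step,

$$h=(\eta+s',\ \eta-s',\ 4\tau,\ 2\tau,\ 2).$$

Here $2\tau-|s'|=\min\{s,1\}>\eta$ and $2\tau<2$. Thus 3 and 5 are chosen from the top, and 1 and 2 from the bottom. The direction is $(1,1,-1,0,1)$. Its slope is $2\eta-4\alpha_3-2<0$ on the whole feasible segment. The step therefore ends when $\alpha_3=0$, and its size is $\tau$. Adding the two steps proves b). ■

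*Lemma IV.3:* For (4) and (5) with $q\ge4$,

$$V(\alpha^k)\ge\tfrac13\quad\text{and}\quad f(\alpha^k)-f^*\ge\tfrac1{72}\qquad\text{for all }k\le4^m.$$

*Proof:* We follow the three stages of Section III.

*Stage 1.* At $\alpha^1=0$ the only top candidate is 5, and it is paired with 1. The line search gives $\alpha^2=(\sigma,0,0,0,\sigma)$, where $72/37\le\sigma\le2$.

Number the subsequent rounds $0,1,\ldots$. Let $s_n$ and $A_n$ be the values of $|\alpha_1-\alpha_2|$ and $\alpha_5$ after round $n$. As long as Lemma IV.2b) applies,

$$s_0=\frac{\sigma-1}2,\quad A_0=\frac{3\sigma+1}2,\qquad s_{n+1}=\frac{1-s_n}2,\quad A_{n+1}=A_n+\frac{1+s_n}2.$$

With $c=(3\sigma-5)/6\in(0,1/6]$, the solution is

$$s_n=\frac13+c\Bigl(-\frac12\Bigr)^n,\qquad A_n=\frac{15\sigma+2}9+\frac{2n}3-\frac c3\Bigl(-\frac12\Bigr)^n.$$

In particular,

$$s_{2m}=\frac13+3\mu,\qquad A_{2m}=C-\mu,\qquad\text{where }\ 0<\mu\equiv\frac{c}{3\cdot4^m}\le\frac1{18\cdot4^m}.$$

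All $s_n$ lie in $[1/4,1/2]$, the $A_n$ increase, and a round never decreases $\max\{\alpha_1,\alpha_2\}$. Hence Lemma IV.2b) does apply to rounds $0,\ldots,2m$.

*Stage 2.* By symmetry, assume $\alpha_1>\alpha_2$ after round $2m$. By Lemma IV.2a), the next step has size $\mu$. It gives

$$\alpha_1-\alpha_2=\tfrac13+\mu,\qquad(\alpha_3,\alpha_4,\alpha_5)=(\mu,0,C).$$

*Stage 3.* Suppose $(\alpha_3,\alpha_4,\alpha_5)=(\mu,0,C)$ and $s=\alpha_1-\alpha_2\in[1/6,1/2]$. Then $s\ge3\mu$ and

$$h=(\eta+s,\ \eta-s,\ 4\mu,\ 2\mu,\ 2),$$

so

$$h_2<h_4<\min\{h_1,h_3\}\le\max\{h_1,h_3\}<h_5.$$

Index 5 is no longer a top candidate, and the direction is $(-1,1,-1,1,0)$. The slope is $-2s-2\mu$ and the curvature is 8. The unconstrained step size $(s+\mu)/4$ is at least the largest feasible step, which is $\mu$. The iteration therefore exchanges $\alpha_3$ and $\alpha_4$ and decreases $s$ by $2\mu$. The case $(\alpha_3,\alpha_4)=(0,\mu)$ is symmetric.

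It follows that at least $1/(12\mu)\ge4^m$ iterates of Stage 3 have $s\ge1/6$. At each of them $V\ge h_1-h_2=2s\ge1/3$. Also, replacing $\alpha_1$ and $\alpha_2$ by their average preserves feasibility and decreases $f$ by $s^2/2\ge1/72$.

Earlier iterates have larger objective values. At each of them 5 is a top candidate and $\min\{h_1,h_2\}\le1/9$, so $V>1/3$ there as well. ■

For example, $\delta=0$ and $m=1$ give $C=44/9$. The three rounds end at $(\alpha_1,\alpha_2)=(2,\frac32)$, $(2,\frac94)$, and $(\frac{21}8,\frac94)$, leaving $\mu=\frac{44}9-\frac{39}8=\frac1{72}$.

We can now prove the main theorem.

*Theorem IV.4:* Let $q\ge4$ be even.

a) Use the linear kernel on the four positive points

$$\tfrac23(1,0,0,0,0),\quad\tfrac23(-1,0,0,0,0),\quad\tfrac23(0,1,1,1,1),\quad\tfrac23(0,1,1,1,-1)$$

and one negative point at the origin. For every integer $C\ge8$ with $C\equiv2\pmod3$, Algorithm I.2 started from zero satisfies

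$$V(\alpha^k)\ge1/3\qquad\text{for all }k\le4^{(C-8)/3}.$$

The decomposition method solves the same problem in two iterations.

b) For any fixed rational $Q$, labels $y$, and $\epsilon>0$, and for integer $C$, Algorithm I.2 started from zero reaches $V\le\epsilon$ in $2^{O(C)}$ iterations.

c) Over rational inputs $(Q,y,C,\alpha^1,\epsilon)$ of binary length at most $L$, the largest number of iterations needed to reach $V\le\epsilon$ is $2^{2^{\Theta(L)}}$. This remains true if we require $l=5$, $\alpha^1=0$, $\epsilon=1/4$, and $Q$ positive definite.

*Proof:* a) Take $\delta=0$ in (5). Multiplying $G$ by $4/9$ and $C$ by $9/4$ multiplies all iterates by $9/4$ and leaves $h$ unchanged. The new $G$ is the Gram matrix of the four positive points, and the new $C$ is $8+3m$. Lemma IV.3 gives the lower bound.

The decomposition method has the same first step. Its second working set is $\{1,2,3,5\}$, which contains the support of the optimal solution $(C/2,C/2,0,0,C)$.

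b) In (3), $D$ and $\Lambda$ are fixed and $\Delta\le lC$.

c) The numbers $D$, $\Lambda$, $\Delta$, and $1/\epsilon$ are at most $2^{O(L)}$, so (3) gives the upper bound. For the lower bound, take $\delta=1/(12(m+3))$ in (5). The eigenvalues of $G$ are $2\delta,2,2,6$, so $Q$ is positive definite. The input has length $O(\log(m+2))$, and Lemma IV.3 shows that at least $4^m$ iterations are needed. ■

With $C=128$, the five points in a) require at least $2^{80}$ iterations. In the positive definite family, $Q$ has condition number $O(m)$, so the iteration count is also exponential in the condition number.

## V. Extensions

We first show that rationality cannot be dropped from Theorem IV.1.

*Theorem V.1:* Let $q\ge4$ be even and $0<\theta\le1/20$. In (4), take $C=3$ and

$$G=ee^T+\operatorname{diag}(\lambda),\qquad\lambda=(1-\theta,\ -2\theta,\ 3\theta,\ 1).$$

Then $Q$ is positive definite, and Algorithm I.2 converges if and only if $\theta$ is rational.

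*Proof:* For $x\in R^4$, write $x_2=e^Tx-x_1-x_3-x_4$. The Cauchy–Schwarz inequality gives

$$2\theta x_2^2\le2\theta\Bigl(2+\frac1{1-\theta}+\frac1{3\theta}\Bigr)\bigl((e^Tx)^2+(1-\theta)x_1^2+3\theta x_3^2+x_4^2\bigr).$$

The coefficient on the right is less than one. Thus $G$, and hence $Q$, is positive definite. Rational $\theta$ is covered by Theorem IV.1, so let $\theta$ be irrational.

Here $h_i=\alpha_5+\lambda_i\alpha_i$ for $i\le4$. With $a=2/(2-\theta)$, the first step gives $\alpha^2=(a,0,0,0,a)$ and $h=(2,a,a,a,2)$. The second direction is $(-1,1,1,0,1)$, with slope $2a-4$ and curvature 2. Its step size is $2-a=(1-\theta)a$, so

$$\alpha^3=(\theta a,\ (1-\theta)a,\ (1-\theta)a,\ 0,\ 2).$$

We claim that the following hold from now on:

- $\alpha_5=2$ and $\alpha_2\ge(1-\theta)a$;
- $\alpha_1,\alpha_3,\alpha_4$ equal $u,v,0$ in some order, where $u>v>0$, $v\le\theta a$, and $u/v$ is irrational.

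They hold at $\alpha^3$. At any such point the sorted list begins with the indexes holding $u$ and $v$. Then come 5, the index holding zero, and 2. The direction therefore decreases $u$ and $v$, and increases the zero variable and $\alpha_2$. On the feasible segment $0\le t\le v$, its slope is at most

$$v-2\theta\alpha_2\le\theta a(2\theta-1)<0.$$

Thus the step replaces $(u,v,0)$ by $(u-v,0,v)$, and the claim follows by induction.

Consequently $f(\alpha^k)\ge-2-\theta(\alpha_2^k)^2\ge-2-4\theta$ for $k\ge3$. But the feasible point with $\alpha_2=\alpha_5=2/(1-2\theta)$ and all other variables zero has value $-2/(1-2\theta)<-2-4\theta$. ■

The ties after the first iteration can be removed. Take $\theta=\sqrt2/30$. Its continued fraction is eventually periodic, so the ratios $u/v$ have an upper bound $r$. For small $\xi>0$, add $\xi$ to $G_{14}$ and $-2r\xi$ to $G_{13}$ and $G_{34}$, keeping $G$ symmetric. Change $G_{33}$ by $O(\xi)$ to preserve the second step size. Then $h_3<h_2<h_4$ at $\alpha^2$. Afterwards the zero variable has $h_i<2$, while the other $h_i$ change by $O(\xi v)$. The iterates are therefore the same.

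Next we show that failure is exceptional. As in [9], consider

$$\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha+p^T\alpha,\qquad y^T\alpha=y^T\alpha^1,\quad l_i\le\alpha_i\le u_i,\tag{6}$$

where $l_i<u_i$ are finite and replace $0$ and $C$ in (2). Lemma II.1 holds with $lC$ replaced by $\sum_i(u_i-l_i)$. By changing signs of variables we may assume $y=e$. Then $g=\nabla f$, and the sets of top and bottom candidates at $\alpha^k$ are

$$I_k=\{i\mid\alpha_i^k>l_i\},\qquad J_k=\{i\mid\alpha_i^k<u_i\}.$$

The next lemma takes the place of the counting arguments in [8] and [9]. Its use of a monotone dual value is similar to the analysis of cycle canceling in [6].

*Lemma V.2:* Suppose a run on (6) does not converge to the optimal set. Then $\alpha^k$ tends to a point $\bar\alpha$. Moreover, there is a number $b$ for which $M=\{i\mid\nabla f(\bar\alpha)_i=b\}$ has the following properties.

a) For each $i\notin M$, $d_i^k$ is eventually constant. At least one of these constants is nonzero.

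b) At least two indexes of $M$ are at bounds in $\bar\alpha$.

c) $|M|\ge3$.

*Proof:* By Lemma II.1, $\gamma_k$ is bounded away from zero, $\sum_kt_k<\infty$, and only finitely many steps are interior. Hence $\bar\alpha$ exists. Put $\bar g=\nabla f(\bar\alpha)$.

There are finitely many vectors in $\{0,\pm1\}^l$. So for large $k$, $d^k$ also minimizes $\bar g^Td$ among those feasible for (2) at $\alpha^k$. It follows that $Z_k\equiv-\bar g^Td^k>0$ is the value of

$$\max\ \sum_{I_k}\bar g_ix_i-\sum_{J_k}\bar g_jw_j,\qquad\sum_{I_k}x_i=\sum_{J_k}w_j\le q/2,\quad0\le x_i,w_j\le1.$$

Indeed, this is a network flow problem with integral capacities, and an integral solution gives the direction $w-x$. By duality, $Z_k$ is the minimum over $b\ge b'$ of

$$\Phi_k(b,b')=\frac q2(b-b')+\sum_{I_k}(\bar g_i-b)_++\sum_{J_k}(b'-\bar g_j)_+.$$

For any minimizer $(b,b')$, complementary slackness gives

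$$\begin{aligned}d_i^k=-1&\ \Rightarrow\ \bar g_i\ge b,&\qquad i\in I_k,\ \bar g_i>b&\ \Rightarrow\ d_i^k=-1,\\ d_i^k=1&\ \Rightarrow\ \bar g_i\le b',&\qquad i\in J_k,\ \bar g_i<b'&\ \Rightarrow\ d_i^k=1.\end{aligned}\tag{7}$$

An index in $I_{k+1}\setminus I_k$ has $d_i^k=1$, so its new term $(\bar g_i-b)_+$ is zero. New terms from $J_{k+1}\setminus J_k$ vanish in the same way. Therefore

$$Z_{k+1}\le\Phi_{k+1}(b,b')\le\Phi_k(b,b')=Z_k.$$

As $Z_k$ takes finitely many values, it is eventually constant. From then on one pair $(b,b')$ remains a minimizer, and (7) holds for that pair at every iteration.

Let $H$ be the set of indexes whose variables arrive at a bound infinitely often. For large $k$, every step brings some variable $j\in H$ to a bound, and that bound is $\bar\alpha_j$. Each $i\in H$ also leaves $\bar\alpha_i$ infinitely often, so $d_i^k$ takes both signs infinitely often. By (7), $b\le\bar g_i\le b'$. Hence $b=b'$ and $H\subset M$.

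If $\bar g_i>b$, then (7) shows that $d_i^k=-1$ as long as $\alpha_i^k>l_i$, and $d_i^k=0$ ever after. The case $\bar g_i<b$ is symmetric. If $d^k$ vanished outside $M$, we would have $Z_k=-b\,e^Td^k=0$. This proves a).

Take a large $k$ at which some $i\in H$ leaves $\bar\alpha_i$. In the same step some $j\in H$ arrives at $\bar\alpha_j$, and $j\ne i$. This proves b).

Finally, suppose $M=\{i,j\}$. By a) and $e^Td=0$, the sum $d_i+d_j$ is constant in all late iterations. It is even, because both variables move at iteration $k$. It is not $\pm2$, because $d_i$ takes both signs. So it is zero, and $\alpha_i^k+\alpha_j^k=\bar\alpha_i+\bar\alpha_j$. This contradicts $\alpha_i^k=\bar\alpha_i$ and $\alpha_j^k\ne\bar\alpha_j$. ■

*Theorem V.3:* Fix $q$, $y$, the bounds, and $\alpha^1$ in (6). The pairs $(Q,p)$ with $Q$ positive definite for which Algorithm I.2 does not converge lie in a countable union of zero sets of nonzero polynomials. In particular, they form a set of Lebesgue measure zero.

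*Proof:* For a run that does not converge, take $M$ from Lemma V.2. Choose $k_0$ from which the components in part a) are constant, and distinct $i,j\in M$ whose limits are bounds $\beta_i,\beta_j$. Record these objects and the directions $d^1,\ldots,d^{k_0}$. For each step before $k_0$, also record whether it is interior and, if not, one variable and the bound it reaches. There are countably many possible records, so it suffices to treat one.

Apply the recorded step formulas to an arbitrary $(Q,p)$ with $Q$ positive definite, ignoring feasibility. They give a point $R(Q,p)$, which equals $\alpha^{k_0}$ for every run with this record. The only divisors are the numbers $(d^k)^TQd^k>0$. Thus $R$ is a rational function defined at all such $(Q,p)$.

Put $d=d^{k_0}$ and $W=\{w\mid e^Tw=0,\ w_r=0\text{ for }r\notin M\}$. Let $A$ minimize $f$ on $R+W$, and let $B$ minimize $x^TQx$ on $d+W$. Both are rational functions on the same domain. For every scalar $T$, the minimizer of $f$ on $R+Td+W$ is $A+TB$.

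For a run with this record, put $T=\sum_{k\ge k_0}t_k$. Then $\bar\alpha\in R+Td+W$ by Lemma V.2a), and $\nabla f(\bar\alpha)$ is orthogonal to $W$ by the definition of $M$. Hence $\bar\alpha=A+TB$, which implies

$$P(Q,p)\equiv(A_i-\beta_i)B_j-(A_j-\beta_j)B_i=0.$$

It remains to show that the rational function $P$ is not identically zero. Choose $n\notin M$ with $d_n\ne0$. Let $Q$ be the identity except for $Q_{in}=Q_{ni}=Q_{jn}=Q_{nj}=\xi$, where $|\xi|<1/2$. This matrix is positive definite. Since $QA+p$ and $QB$ are each constant on $M$,

$$A_i-A_j=p_j-p_i,\qquad B_i=B_j=\frac1{|M|}\sum_{r\in M}d_r-\xi d_n\Bigl(1-\frac2{|M|}\Bigr).$$

As $|M|\ge3$, we can choose $\xi$ with $B_i\ne0$. Then $P=B_i(p_j-p_i-\beta_i+\beta_j)$ is nonzero for suitable $p$. ■

Lastly, both the slow runs and the failures disappear if the step is rounded. The use of dyadic steps for this purpose is due to Garber and Meshi [5]. Start (1) from zero and take $t_k=\min\{\bar t_k,\rho_k\}$, where $\rho_k$ is the largest of $C,C/2,C/4,\ldots$ with $\rho_k(d^k)^TQd^k\le\gamma_k$.

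Suppose $V(\alpha^k)>\epsilon$ for $k\le n$. By induction, these $n$ step sizes are positive multiples of $\min_{k\le n}\rho_k$, which is at least $\min\{C,\epsilon/(2\Lambda)\}$. Each step still decreases $f$ by at least $t_k\epsilon/2$. Hence, for arbitrary real data,

$$n\le\max\{2l/\epsilon,\ 4l\Lambda C/\epsilon^2\}.$$

On the five points of Theorem IV.4a), rounding reduces the iteration count from exponential to at most linear in $C$.

## VI. Conclusion and Discussion

The results measure the distinction drawn in [9] between decomposition and Zoutendijk's method. For convergence alone, the subproblem is unnecessary on rational data and on almost all strictly convex problems of the form (6). For speed, it can make the difference between two iterations and a doubly exponential number. Theorem V.1 also shows that the convergence theorem of [9], which allows real data, becomes false for every even $q\ge4$ if the subproblem is replaced by an exact line search.

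The lower bound is a worst-case statement in exact arithmetic, and it relies on a relation between $C$ and the kernel. Theorem V.3 varies the linear term together with $Q$. We have not shown that it holds with $p=-e$ fixed, although it holds after an arbitrarily small random perturbation of both $Q$ and $p$.
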